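# When Feature Mixing Undoes Feature Removal: A Sharp Contrast Threshold in a Noise-Free Multi-View Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial feature removal and feature mixing are two basic effects of data augmentation. Li, Pan, Toh and Zhou (2025) describe both through the total scales of the features in an augmented image. They state that combining the two makes a shallow CNN learn both features of every class in the $k$-class multi-view model. We show that total scales do not decide the outcome.

We study augmentations with hard labels and noise-free patches that keep a fraction $\kappa$ of one feature in each of two images and then mix the images. Let $h$ be the ratio of their per-patch amplitudes raised to the power $q-1$, where $q$ is the degree of the smoothed ReLU. When the mixed image contains only these four features, at scales permitted by Li et al., there is a sharp threshold at $h=\kappa^2$. Above it, gradient descent learns both features of almost every class. Below it, almost every class misses a feature for at least $e^{\sqrt k}$ iterations. Both cases occur for every permitted rational choice of scales, so their theorem on the combination does not hold as stated.

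We also treat images that retain distracting features of other classes. For population training over a polynomial time window, we give parameters for which removal alone has single-view accuracy $1-o(1)$ at almost all iterations, while adding mixing lowers it to at most $1/2+o(1)$.

## 1. Introduction

An image usually contains several features that each identify its class, and a network that learns all of them can still classify the image when some are hidden. Ordinary training need not achieve this. In the multi-view model of Allen-Zhu and Li (2023), gradient descent typically learns one of two features per class and fails on half of the images that show a single feature.

Data augmentation is a standard remedy. CutOut (DeVries and Taylor, 2017) removes part of an image, Mixup (Zhang et al., 2018) blends two images, and CutMix (Yun et al., 2019) pastes part of one into another. Li et al. (2025) unify these methods using three constants, which record how much a feature is removed, how much mixing weakens the original image, and how much foreign content it adds. Their Theorem 4.8 states that, within a range of these constants, removal combined with mixing learns every feature. They conclude that mixing relaxes the amount of removal required.

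We ask how far a description by these constants can go. The constants constrain only the sum $\sum_p z_p$ of a feature's coefficients over patches. This sum governs the gradient of a feature that has been learned. An unlearned feature lies in the polynomial part of the activation, where its gradient is governed by $\sum_p z_p^q$. Dimming a feature and cutting some of its patches can change the first sum equally and the second very differently. We show that this difference can reverse the sign of the gradient.

Our contributions concern hard labels and noise-free patches:

- **An exponential lower bound.** For mixed images consisting of the features of two classes, low contrast leaves almost every class with an unlearned feature for at least $e^{\sqrt k}$ iterations, although the network can fit the data (Theorem 1).
- **A matching positive result.** In the same family, every contrast above the threshold $h=\kappa^2$ leads to both features being learned for almost every class (Theorem 2). Both outcomes occur for every admissible rational triple of constants (Corollary 3).
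- **Mixing can undo removal.** With distracting features retained, there are parameters for which removal alone succeeds and removal followed by mixing fails. This comparison holds for population training over a polynomial time window (Theorem 4).

## 2. Related Work

**Data Augmentation.** Shen et al. (2022) view augmentation as changing the relative importance of features. Chidambaram et al. (2023) and Zou et al. (2023) prove that Mixup learns features that ordinary training misses. Oh and Yun (2024) prove that CutMix learns all features in a binary model with a leaky activation. The closest work is Li et al. (2025), whose network, initialization and scale conditions we use. We cite its February 2025 version.

Negative effects are known in other settings. Wu et al. (2020) show in linear regression that composing transformations can help or hurt. Chidambaram and Ge (2025) show that linear minimizers of soft-label losses discard high-variance features. In our setting the labels are hard and a small loss requires both features, so the failure comes from optimization.

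**Feature Learning Analysis.** The race between features at initialization is due to Allen-Zhu and Li (2023), and Lemmas A.2 and A.3 adapt their argument. Our change of variables $\Psi$ is the separation of variables familiar from incremental learning (Gissin et al., 2020). In gradient starvation (Pezeshki et al., 2021), a learned feature reduces the error that would drive the others. Here the error stays large and pushes the missing feature down.

## 3. Problem Setup

Asymptotic notation refers to $k\to\infty$, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors. The parameters $q,C_p,a,b,\kappa,\alpha,\beta,\pi$ below are constants.

### 3.1 Data Distribution

Class $i\in[k]$ has two features $v_{i,1},v_{i,2}\in\mathbb R^d$, and all $2k$ features are orthonormal. An image $X$ is a list of patches $x_p$.

We call $X$ *plain* if each patch is zero or equals $z_pv$ for a feature $v$ and a coefficient $0<z_p\le O(1)$, and each feature occupies at most $C_p$ patches. Write $\mathcal P_v(X)$ for the patches of $v$. The *scale* of $v$ is $Z_v(X)=\sum_{p\in\mathcal P_v(X)}z_p$.

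In the model of Allen-Zhu and Li, a multi-view image contains both features of its label at scale at least 1. It also contains each other feature with probability $s/k$, at scale at most $0.4$. These are called *noisy features*. A fraction $\mu$ of images is single-view. Their patches also carry additive noise, which plain images do not.

We measure *single-view accuracy* on plain images that contain only one uniformly chosen feature, at scale at least 1.

### 3.2 Supervised Learning with Data Augmentation

**Neural Network.** The outputs and class probabilities are
$$F_j(X)=\sum_{r\in[m]}\sum_p\sigma(\langle w_{j,r},x_p\rangle),\qquad \mathsf p_j=\frac{e^{F_j}}{\sum_{j'}e^{F_{j'}}}.$$
The smoothed ReLU is defined by $\sigma(0)=0$ and $\sigma'(z)=\min\{1,([z]^+/\varrho)^{q-1}\}$. Feature learning is measured by $\Phi_{i,l}=\sum_r[\langle w_{i,r},v_{i,l}\rangle]^+$.

**Supervised Learning.** We run gradient descent with step $\eta$ on $L=\mathbb E[-\log\mathsf p_y(X)]$, where the expectation includes the augmentation. The *normalized time* of iteration $t$ is $\bar t=\eta t/(2k)$.

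**Assumption 1.** The integer $q$ is at least 3. The kernels are initialized independently from $\mathcal N(0,\sigma_0^2I)$ with $\sigma_0^{q-2}=1/k$. Moreover,
$$\log^2k\le m\le\operatorname{polylog}(k),\qquad \varrho\ge1/\operatorname{polylog}(k),\qquad m\varrho=o(1),\qquad \eta\le k^{-3}.$$

**Data Augmentation.** Take a *host* image and a *donor* image of another class. In each, leave one feature intact and keep a fraction $\kappa\in(0,1)$ of the patches of the other. Then mix them at scales $a$ and $b$, keeping the host's label.

Formally, for $i\ne j$ and $o,o'\in[2]$, the image $X(i,o;j,o')$ has label $i$ and exactly these features:

| Feature | Scale | Coefficient of each patch |
|---|---|---|
| $v_{i,o}$ | $a$ | $\alpha$ |
| $v_{i,3-o}$ | $\kappa a$ | $\alpha$ |
| $v_{j,o'}$ | $b$ | $\beta$ |
| $v_{j,3-o'}$ | $\kappa b$ | $\beta$ |

Throughout, patch counts are assumed to be integers no larger than $C_p$. Let $\mathcal Q$ be the uniform distribution on these images. Its *contrast* is
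$$h=(\alpha/\beta)^{q-1}.$$

The constants of Li et al. correspond to $a=1-C_2$, $\kappa a=C_1-C_2$ and $b=0.4+C_3$. We call a positive triple *admissible* if it satisfies the inequalities of their Assumption A.5:
$$C_1>C_2+C_3,\qquad C_2+C_3<0.1+C_1/2,\qquad C_1<0.4+C_2+C_3.$$
The last two say that $2b<a+\kappa a$ and $\kappa a<b$. Hence every admissible triple has $0<\kappa a<b<a$.

## 4. Main Results

Each theorem holds with probability $1-e^{-\Omega(\log^2k)}$ over the initialization.

### 4.1 Suppressed Feature Learning at Low Contrast

**Assumptions.** We allow a small deviation from $\mathcal Q$, which accommodates finite samples and rare single-view training images.

**Assumption 2.** We have $\kappa a<b<a$. The training distribution is supported on plain images and is within total variation distance $k^{-3}$ of $\mathcal Q$.

**Results.** Since $a>b$, the kernels $w_{i,r}=M(v_{i,1}+v_{i,2})$ have loss tending to zero on $\mathcal Q$ as $M\to\infty$. At low contrast, gradient descent stays far from any such solution.

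**Theorem 1.** Suppose Assumptions 1 and 2 hold and $h<\kappa^2$.

**(a) Suppressed Feature Learning.** For all but $k^{0.92}$ classes $i$, there is an $l\in[2]$ such that
$$\Phi_{i,l}^{(t)}\le m\,k^{-0.8/(q-2)}\qquad\text{for all }\bar t\le e^{\sqrt k}.$$

**(b) Loss and Generalization.** The training loss is $\Omega(\log k)$ throughout this period. For $k^{1.5}\le\bar t\le e^{\sqrt k}$, single-view accuracy is at most $1/2+o(1)$.

The following informal calculation explains the threshold. Suppose a class has learned only feature 1. As a host, it is missed at some rate $e$ when feature 1 is the one partially removed. As a donor, it is wrongly predicted at some rate $f$ when feature 1 is intact. Feature 1 stops moving when $\kappa ae=bf$. On these same images, the push on feature 2 is proportional to
$$hae-\kappa bf=a(h-\kappa^2)e.$$

The proof in Appendix B replaces this equilibrium calculation with an inequality that holds along the trajectory. It allows the kernels of one class to acquire features of other classes, which we cannot exclude at long times.

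### 4.2 Diverse Feature Learning at High Contrast

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $h>\kappa^2$.

**(a) Diverse Feature Learning.** At every iteration with $\bar t\ge k^{1.5}$, all but $o(k)$ classes satisfy $\min_l\Phi_{i,l}^{(t)}\ge\Omega(\log k)$.

**(b) Generalization.** For $k^{1.5}\le\bar t\le k^{1.9}$, single-view accuracy is $1-o(1)$.

The proof is in Appendix C. The contrast can be changed without changing any scale, which gives the following consequence, proved in Appendix E.

**Corollary 3.** Fix $q\ge3$ and an admissible rational triple $(C_1,C_2,C_3)$. For a suitable constant $C_p$, there are two augmentations that satisfy Assumption A.5 of Li et al. with these constants and have the same joint distribution of labels and scales. Under Assumption 1, with $N\ge k^8$ samples and $\mu\le k^{-4}$, one satisfies the conclusions of Theorem 1 and the other those of Theorem 2, with probability $1-e^{-\Omega(\log^2k)}$.

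Both augmentations are applied to every image, and they erase the additive noise and the original noisy features. Assumption A.5 permits this because it constrains only the scales of features in the augmented image.

The first augmentation contradicts Theorem 4.8(a) of Li et al., which asserts $\Phi_{i,l}\ge\Omega(\log k)$ for all $i,l$ after $\operatorname{poly}(k)/\eta$ iterations. Their argument relies on their Claim E.2. Its proof bounds the probability of class $i$ by $O(1/k)$ whenever one indicator $\Phi_{i,l}$ is $O(1)$, but that bound needs both indicators to be $O(1)$.

### 4.3 Removal With and Without Mixing

**Assumptions.** We now retain noisy features and augment only a constant fraction $\pi\in(0,1]$ of images. Let $1\le s\le\operatorname{polylog}(k)$, and define $\mathcal Q^+$ as follows.

- With probability $1-\pi$, draw a clean image with a uniform label. Both features of the label have scale 1. Each other feature is present independently with probability $s/k$, at scale $0.4$. All nonzero coefficients equal $\beta$.
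- With probability $\pi$, draw an image from $\mathcal Q$. Add each feature of each absent class independently with probability $s/k$, at scale $0.4a$ and with coefficient $\alpha$.

*Removal alone* is the case $a=1$, $b=0$, $\alpha=\beta$.

**Results.**

**Theorem 4.** Suppose Assumption 1 holds, $\kappa<0.4$, and the training distribution is $\mathcal Q^+$.

**(a) Removal Alone.** At all but an $o(1)$ fraction of the iterations with $\bar t\le k^{1.9}$, all but $k^{0.6}$ classes have $\min_l\Phi_{i,l}\ge(0.4-\kappa)\log k$, and single-view accuracy is $1-o(1)$.

**(b) Removal Followed by Mixing.** Let $\max\{2\kappa a,0.4\}<b<a\le1$ and $h<\kappa^2$. Then all but $k^{0.91}$ classes have a feature with $\Phi_{i,l}=o(1)$ for all $\bar t\le k^{1.9}$. For $k^{1.5}\le\bar t\le k^{1.9}$, single-view accuracy is at most $1/2+o(1)$.

The proof is in Appendix D. Part (a) is a version of Theorem 4.3 of Li et al. We prove it so that the comparison does not depend on their Claim E.2.

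**Discussion.** A noisy feature almost always appears without its partner. A false prediction caused by a learned noisy feature therefore does not penalize the unlearned one. A donor brings both features together, so its false predictions penalize both. This is how mixing can reverse the effect of removal.

## 5. Examples

Take $\kappa=0.6$, $a=0.55$ and $b=0.42$, corresponding to the admissible triple $(0.78,0.45,0.02)$. Start from features spread evenly over $C_p=500$ patches. A scale can be reduced either by dimming all patches or by cutting some of them.

The table lists three implementations with identical scales, for $q=3$ and $k^{1.5}\le\bar t\le k^{1.9}$. The threshold is $\kappa^2=0.36$. The accuracies follow from Theorems 1 and 2; we ran no experiments.

| Implementation | $\alpha/\beta$ | $h$ | Single-view accuracy |
|---|---|---|---|
| Dim both images (Mixup-like) | $a/b$ | $\approx1.71$ | $1-o(1)$ |
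| Cut both images (CutMix-like) | $1$ | $1$ | $1-o(1)$ |
| Dim the host, cut the donor | $a$ | $0.3025$ | $\le1/2+o(1)$ |

The last implementation fails for every $q\ge3$. For Theorem 4, an admissible example is $\kappa=0.3$, $a=0.64$, $b=0.41$, with any $h<0.09$. Dimming the host and cutting the donor achieves this for $q\ge7$.

## 6. Conclusion

Total feature scales do not determine whether removal and mixing lead to diverse feature learning. In the family studied here, the outcome changes at contrast $h=\kappa^2$, and below that value the failure lasts at least $e^{\sqrt k}$ iterations.

**Limitations and Future Work.** Our training and test patches have no additive noise, and our labels are hard. The sharp threshold and the exponential horizon are proved for $\mathcal Q$ and its small perturbations. With noisy features retained, we prove failure only for population training, a polynomial horizon and a restricted parameter range. The critical case $h=\kappa^2$ remains open.

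## Appendix A. Gradient Calculations and Basic Lemmas

*Setting I* is Assumption 2, with $\pi=1$. *Setting II* is training on $\mathcal Q^+$. On the event of Lemma A.2, all error bounds are uniform in classes, examples and iterations.

### A.1 Gradient Calculations

Put $\bar\eta=\eta/(2k)$ and $G=-2k\nabla L$, so one step changes the weights by $\Delta W=\bar\eta G$. Let $G_i$ be the block of $G$ for the kernels of class $i$. For a class $j$ and any feature $v$, define
$$u_{j,v}=\max_r\langle w_{j,r},v\rangle,\qquad \Phi_{j,v}=\sum_r[\langle w_{j,r},v\rangle]^+.$$
The subscript $(i,l)$ abbreviates $(i,v_{i,l})$. Since $0\le[z]^+-\sigma(z)\le\varrho$, every image in the support of $\mathcal Q$ satisfies
$$F_j(X)=\sum_vZ_v(X)\Phi_{j,v}\pm o(1).\tag{1}$$

By orthonormality, $w=\langle w_{j,r},v\rangle$ obeys $\Delta w=\bar\eta U_{j,v}(w)$, where
$$U_{j,v}(w)=2k\,\mathbb E\Big[(\mathbb 1_{y=j}-\mathsf p_j)\sum_{p\in\mathcal P_v}z_p\sigma'(z_pw)\Big].$$
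With the current probabilities held fixed, this function is independent of $r$, vanishes for $w\le0$, and is $O(k/\varrho)$-Lipschitz. The update is therefore increasing in $w$, and it preserves signs and the order of the neurons.

Set $\tau=\varrho/\min\{\alpha,\beta\}$, so $m\tau=o(1)$. For $u>0$, define
$$\Psi(u)=\int_\tau^u\frac{dz}{\sigma'(\beta z)},\qquad H(u)=\frac{\sigma'(\alpha u)}{\sigma'(\beta u)}.$$
The ratio $H$ lies between $h$ and 1. It equals $h$ for $u\le\varrho/\max\{\alpha,\beta\}$ and equals 1 for $u\ge\tau$. With $K=(\varrho/\beta)^{q-1}/(q-2)=o(1)$, integration gives
$$\Psi(u)=-x,\ x\ge1\quad\Longrightarrow\quad u^{q-2}=(1+o(1))K/x.\tag{2}$$
Write $\psi_{j,v}=\Psi(u_{j,v})$ and $D_{j,v}=U_{j,v}(u_{j,v})/\sigma'(\beta u_{j,v})$. Feature $(i,l)$ is *active* if $u_{i,l}\ge\tau$. In that case $\Delta u_{i,l}=\bar\eta D_{i,l}$ and $|D_{i,l}|\le\|G_i\|$.

**Lemma A.1 (increments).** Suppose all $u_{j,v}$ are positive. Then:

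(a) $\sum_j|D_{j,v}|=\tilde O(1)$, and this sum is $O(1)$ in setting I.

(b) $D_{j,v}\le\tilde O(1/k)$ if $v$ is not a feature of class $j$.

(c) $\Delta\psi_{j,v}=\bar\eta(D_{j,v}\pm k^{-3})$.

*Proof.* On plain images, $\sum_{p\in\mathcal P_v}z_p\sigma'(z_pu)=O(\sigma'(\beta u))$. Also $\sum_j|\mathbb 1_{y=j}-\mathsf p_j|\le2$. Thus the sum in (a) is $O(k\Pr[v\text{ occurs}])$. Only label $j$ contributes positively to $D_{j,v}$, so $D_{j,v}\le O(k\Pr[y=j,\ v\text{ occurs}])$, which gives (b).

For (c), $\sigma'(z)\le z/\varrho$ for $z>0$ gives $|\Delta u|/u=\tilde O(\bar\eta)$. Along the step, $\Psi'$ therefore changes by a factor $1\pm\tilde O(\bar\eta)$, and $\bar\eta\le k^{-4}$. ∎

Define the miss rate and the false-prediction rate by
$$e_{i,o}=\mathbb E[1-\mathsf p_i\mid\text{host}=(i,o)],\qquad f_{i,o}=\mathbb E[\mathsf p_i\mid\text{donor}=(i,o)].$$
These expectations are under $\mathcal Q$ in setting I and under the augmented part of $\mathcal Q^+$ in setting II. Put
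$$A_{i,l}=a(e_{i,l}+\kappa e_{i,3-l}),\qquad B_{i,l}=b(f_{i,l}+\kappa f_{i,3-l}).$$
Under $\mathcal Q$, each host and each donor has probability $1/(2k)$. Hence, for $w>0$,
$$\frac{U_{i,l}(w)}{\sigma'(\beta w)}=\begin{cases}H(w)A_{i,l}-B_{i,l}\pm O(k^{-2})&\text{in setting I},\\[2pt] \pi\big(H(w)A_{i,l}-B_{i,l}\big)+2(1-\pi)e_i^\circ-R_{i,l}(w)&\text{in setting II}.\end{cases}\tag{3}$$
Here $e_i^\circ$ is the mean of $1-\mathsf p_i$ on clean images of class $i$, and
$$0\le R_{i,l}(w)\le O(s)\,\mathbb E[\mathsf p_i\mid v_{i,l}\text{ is a noisy feature}].$$

For all weights, $A_{i,2}\le A_{i,1}/\kappa$, $B_{i,2}\ge\kappa B_{i,1}$ and $A_{i,1}\ge\kappa ae_{i,2}$. When $h<\kappa^2$, these give the main inequality:
$$hA_{i,2}-B_{i,2}\le\kappa(A_{i,1}-B_{i,1})-a(\kappa^2-h)e_{i,2}.\tag{4}$$

### A.2 Initialization and Early Training

Relabel the features of each class so that $u_{i,1}^{(0)}\ge u_{i,2}^{(0)}$. Call class $i$ *separated* if $\psi_{i,1}^{(0)}-\psi_{i,2}^{(0)}\ge k^{0.9}$.

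**Lemma A.2 (initialization and descent).** With probability $1-e^{-\Omega(\log^2k)}$:

(a) All $|\langle w_{j,r}^{(0)},v\rangle|\le\sigma_0\log k$, all $u_{j,v}^{(0)}\ge\sigma_0$, and $-k\le\psi_{j,v}^{(0)}\le-\tilde\Omega(k)$.

(b) All but $k^{0.91}$ classes are separated.

(c) The loss is nonincreasing, and $\sum_{t\ge0}\bar\eta\|G^{(t)}\|^2=O(k\log k)$.

*Proof.* Part (a) follows from Gaussian tails, the bound $\Pr[u_{j,v}^{(0)}<\sigma_0]\le0.85^m$, a union bound and (2).

On $[\sigma_0,\sigma_0\log k]$ we have $\Psi'\ge\tilde\Omega(k/\sigma_0)$. A class that is not separated therefore has $|u_{i,1}^{(0)}-u_{i,2}^{(0)}|\le\tilde O(\sigma_0k^{-0.1})$. Before relabeling, these two maxima are independent and have densities at most $m/\sigma_0$. So this event has probability $\tilde O(k^{-0.1})$, independently across classes, and a Chernoff bound gives (b).

A plain image has $O(k)$ nonzero patches. Hence $\nabla L$ is Lipschitz with constant $O(mk^2+k/\varrho)\le1/\eta$, and $\Delta L\le-\frac\eta2\|\nabla L\|^2$. All initial outputs are $\tilde O(k\sigma_0^q)=o(1)$, so $L^{(0)}\le\log k+o(1)$. Summing gives (c). ∎

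We work on this event from now on. Let $t_i$ be the first iteration with $\max_lu_{i,l}>2\tau$.

**Lemma A.3 (early training).** In both settings, for $\bar t\le k^{1.9}$:

(a) Every plain image has $F_j(X)=\sum_lZ_{v_{j,l}}(X)\Phi_{j,l}\pm o(1)$.

(b) $\bar t_i=O(k)$, and class $i$ has an active feature from $t_i$ onward.

(c) If $h\le1$ and $i$ is separated, then $\psi_{i,2}\le-k^{0.9}/2$ for $t\le t_i$.

*Proof.* If $v$ is not a feature of class $j$, Lemma A.1 shows that $\psi_{j,v}$ rises by at most $\tilde O(k^{0.9})$. Thus $u_{j,v}=\tilde O(\sigma_0)$ by (2). Such features contribute $\tilde O(k\sigma_0^q)=o(1)$ to $F_j$ in total. Linearizing the remaining $O(1)$ patches costs $O(m\varrho)$, which proves (a).

Whenever both $u_{i,l}\le2\tau$, we have $F_i=o(1)$. All outputs are nonnegative, so $\mathsf p_i\le2/k$, and (3) becomes
$$D_{i,l}=\pi a(1+\kappa)H(u_{i,l})+2(1-\pi)\pm\tilde O(1/k).$$
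This is at least a positive constant. Since $\psi_{i,l}^{(0)}\ge-k$ and one step moves a weight by $o(\tau)$, part (b) follows.

For (c), use induction on $t$. While $\psi_{i,2}\le-k^{0.9}/2$, we have $H(u_{i,2})=h\le H(u_{i,1})$. The gap $\psi_{i,1}-\psi_{i,2}$ therefore loses at most $\tilde O(1)$ up to $t_i$. Since $\psi_{i,1}\le1$ in this period, the bound persists. ∎

**Lemma A.4 (test error).** If $\bar t\ge k^{1.5}$ and $\psi_{i,l}\le-\Omega(\bar tk^{-0.1})$, then every single-view image of $v=v_{i,l}$ is misclassified.

*Proof.* By Lemma A.1, $\sum_j|\psi_{j,v}^{(t)}-\psi_{j,v}^{(0)}|=\tilde O(\bar t)$. Some class $j$ therefore has
$$\psi_{j,v}\ge-k-\tilde O(\bar t/k)\ge-O(\bar tk^{-0.5}).$$
By (2), $u_{j,v}/u_{i,l}\ge\Omega(k^{0.4/(q-2)})\ge2m$. Convexity gives $\sigma(zu_{j,v})\ge2m\,\sigma(zu_{i,l})>0$ for $z>0$. Hence $F_j>F_i$. ∎

### A.3 One Feature Cannot Fit the Augmented Data

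**Lemma A.5.** In setting I, take arbitrary weights. Let $\mathcal S$ be a set of $n\ge3$ classes, each satisfying $\Phi_{i,2}\le\phi$ under some labeling of its two features. Then
$$L\ge\frac{n(n-1)}{8k^2}\Big[(1-\kappa a/b)\log(n-2)-O(\phi)-o(1)\Big].\tag{5}$$
If $\phi=o(1)$, then also
$$\frac1n\sum_{i\in\mathcal S}e_{i,2}\ge\frac{n-1}{36k}.\tag{6}$$

*Proof.* Let $\ell_{\mathcal S}$ be the average loss on $X(i,2;j,1)$ over distinct $i,j\in\mathcal S$. Linearize the outputs by (1), which changes the loss by $o(1)$. Then drop classes outside $\mathcal S$ from the softmax, which lowers it.

The result is a convex function of the two matrices $(\Phi_{j,v_{i,l}})_{j,i\in\mathcal S}$, $l\in[2]$. It is invariant under permutations of $\mathcal S$. By Jensen's inequality, averaging the matrices over permutations cannot increase it. Averaged matrix $l$ is a constant matrix plus $\delta_lI$, and $\delta_2\le\phi$ because all entries are nonnegative.

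The constant matrices shift all outputs equally and can be discarded. The host output is then $x=a(\kappa\delta_1+\delta_2)$. With $\lambda=b/(\kappa a)>1$, the donor output is
$$b(\delta_1+\kappa\delta_2)=\lambda x-b(\kappa^{-1}-\kappa)\delta_2\ge\lambda x-O(\phi).$$
The other $n-2$ outputs are zero. Using $Y+Y'\ge Y^{1/\lambda}(Y')^{1-1/\lambda}$ for $Y,Y'>0$, we obtain
$$\begin{aligned}\ell_{\mathcal S}&\ge\log\big(1+e^{(\lambda-1)x}+(n-2)e^{-x}\big)-O(\phi)-o(1)\\&\ge\log\big(1+(n-2)^{1-1/\lambda}\big)-O(\phi)-o(1).\end{aligned}$$
Each of these images has training probability at least $1/(8k^2)$, which gives (5).

For (6), apply the last display to each triple in $\mathcal S$. One of its six images has loss at least $\log2-o(1)$, and hence $1-\mathsf p_y\ge1/3$. Averaging over triples, the mean of $1-\mathsf p_y$ over ordered pairs in $\mathcal S$ is at least $1/18$. These pairs account for $n-1$ of the $2(k-1)$ donors of each host. ∎

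## Appendix B. Proof for Low Contrast

### B.1 Key Lemma

To use (4), we need the first feature to remain active. The next lemma provides this without any bound on correlations between different classes.

**Lemma B.1.** In setting I, suppose $u_{i,1},u_{i,2}\le2\tau$. Then either $A_{i,1}-B_{i,1}\ge a/2$ or $\|G_i\|^2\ge\Omega(k)$.

*Proof.* Call a pair $I=(j,o)$ a *piece* of class $j$. Define $S^I\in\mathbb R_{\ge0}^k$ by $S^I_{j'}=\Phi_{j',v_{j,o}}+\kappa\Phi_{j',v_{j,3-o}}$. By (1), $F(X(I;J))=aS^I+bS^J\pm o(1)$ in each coordinate. Put
$$\Sigma_x(I)=\sum_{j'}\exp\big(x(S^I_{j'}-S^I_i)\big).$$
Call a piece $I$ of a class other than $i$ *captured* if $\Sigma_a(I)\le M:=16^{a/b}$.

Suppose at most one eighth of these pieces are captured. An uncaptured $I$ has $\Sigma_a(I)>16$ and $\Sigma_b(I)\ge\Sigma_a(I)^{b/a}>16$. A piece $J$ of class $i$ has $S_i^J=o(1)$, so $S^J_{j'}-S^J_i\ge-o(1)$ for all $j'$. Thus $\mathsf p_i\le1/8$ on both $X(I;J)$ and $X(J;I)$. It follows that $e_{i,o}\ge3/4$ and $f_{i,o}\le1/4$, so $A_{i,1}-B_{i,1}\ge a/2$.

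Now suppose more than one eighth are captured. If $J$ is captured, each term of $\Sigma_b(J)$ is at most 16. For captured $I,J$ of distinct classes, we therefore have $\mathsf p_i(X(I;J))\ge1/(32M)$.

A captured $I$ also satisfies $ke^{-aS_i^I}\le M$. Hence one feature $v$ of its class has $\Phi_{i,v}\ge1$, and so $u_{i,v}\ge1/m\ge\tau$. Images with host $I$ and a captured donor contribute $-\Omega(1)$ to $U_{i,v}(u_{i,v})$. Images with label $i$ contribute $O(1/k)$, and all other contributions are nonpositive. At least $(k-1)/8$ distinct features arise in this way, so $\|G_i\|^2\ge\Omega(k)$. ∎

### B.2 Proof of Theorem 1

Call class $i$ *typical* if it is separated and $\sum_{t\ge0}\bar\eta\|G_i^{(t)}\|^2\le k^{0.1}$. By Lemma A.2, all but $2k^{0.91}$ classes are typical. For such a class, let $t_i^*$ be the first iteration with $\psi_{i,2}>-k^{0.8}$, or infinity if there is none. Lemma A.3(c) gives $t_i^*>t_i$ and $u_{i,1}^{(t_i)}>2\tau$.

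**Step 1: the first feature stays active on $[t_i,t_i^*]$.** We use induction. Consider the steps after the last iteration with $u_{i,1}>2\tau$. In the first alternative of Lemma B.1, $u_{i,1}$ increases, by (3) and $H(u_{i,1})=1$. The second alternative occupies total normalized time $O(k^{-0.9})$, because the class is typical. Since $|D_{i,1}|=O(1)$, we get
$$u_{i,1}\ge2\tau-O(\bar\eta)-O(k^{-0.9})\ge\tau.$$

**Step 2: errors push the second feature down.** For $t_i\le t<t_i^*$, we have $H(u_{i,1})=1$ and $H(u_{i,2})=h$. With $c=a(\kappa^2-h)>0$, equations (3) and (4) give
$$D_{i,2}\le\kappa D_{i,1}-c\,e_{i,2}+O(k^{-2}).$$
By Cauchy–Schwarz and typicality, $\sum_{t'=t_i}^{t-1}\bar\eta D_{i,1}^{(t')}\le k^{0.05}\sqrt{\bar t}$. Therefore, for $t_i\le t\le t_i^*$,
$$\psi_{i,2}^{(t)}\le-\tfrac12k^{0.9}+k^{0.05}\sqrt{\bar t}+O(\bar tk^{-2})-c\sum_{t'=t_i}^{t-1}\bar\eta\,e_{i,2}^{(t')}.\tag{7}$$

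**Step 3: few classes escape.** Equation (7) forces $\bar t_i^*>k^{1.6}$. For $\Lambda\ge k^{1.6}$, let $\mathcal S$ be the set of typical classes with $\Lambda<\bar t_i^*\le2\Lambda$. Evaluating (7) at $t_i^*$ shows that each of them has
$$\sum_{t'=t_i}^{t_i^*-1}\bar\eta\,e_{i,2}^{(t')}=O(k^{0.05}\sqrt\Lambda+\Lambda k^{-2})=O(\Lambda k^{-0.75}).$$
During $\Lambda/2\le\bar t\le\Lambda$, every class in $\mathcal S$ has passed $t_i$ and has $\Phi_{i,2}=o(1)$. If $|\mathcal S|\ge3$, averaging (6) over this period gives $|\mathcal S|=O(k^{0.25})$.

There are $O(\sqrt k)$ dyadic intervals up to $e^{\sqrt k}$, so only $O(k^{0.75})$ typical classes escape by then. All other typical classes have $u_{i,2}\le k^{-0.8/(q-2)}$ by (2). This proves (a).

**Step 4: loss and accuracy.** The loss bound follows from (a) and (5). Now fix $t$ with $k^{1.5}\le\bar t\le e^{\sqrt k}$, and consider the typical classes that have not escaped. Apply (6) to those for which $e_{i,2}$ averages less than $k^{-0.1}$ over $[t/2,t)$. It shows that there are $O(k^{0.9})$ of them. For each remaining class, (7) gives $\psi_{i,2}\le-\Omega(\bar tk^{-0.1})$. Lemma A.4 completes (b). ∎

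## Appendix C. Proof for High Contrast

Let $T=\lceil k^{1.5}/\bar\eta\rceil$. All time averages in this appendix are over $t<T$.

Call a class *settled* if it has an active feature and each of its active features satisfies $|D_{i,l}|\le k^{-0.1}$. A settled class is *partial* if exactly one feature is active, and *full* otherwise. At each iteration, we label the active feature of a partial class as feature 1.

An iteration is *regular* if at most $k^{0.9}$ classes are unsettled. After normalized time $O(k)$, Lemma A.3(b) shows that every irregular iteration has $\|G\|^2\ge k^{0.7}$. By Lemma A.2(c), only an $O(k^{-0.5})$ fraction of the iterations before $T$ is irregular.

### C.1 Key Lemma

**Lemma C.1.** At a regular iteration $t<T$, every partial class has $e_{i,1}+f_{i,2}=o(1)$. Every full class has $ae_{i,o}-bf_{i,o}=o(1)$ for both $o$.

*Proof.* Define the *scores* $S_{i,o}=\Phi_{i,o}+\kappa\Phi_{i,3-o}$, and let $S$ be uniform on these $2k$ numbers. Put
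$$\mathsf e(x)=\mathbb E\frac{k+e^{bS}}{k+e^{bS}+e^{ax}},\qquad \mathsf f(x)=\mathbb E\frac{e^{bx}}{k+e^{bx}+e^{aS}}.$$
By Lemma A.3(a), $e_{i,o}=\mathsf e(S_{i,o})+o(1)$ and $f_{i,o}=\mathsf f(S_{i,o})+o(1)$. Both functions are $O(1)$-Lipschitz, $\mathsf e$ is decreasing, and $\mathsf f$ is increasing.

Set $g=a\mathsf e-b\mathsf f$ and $\Gamma(x)=g(x)+\kappa g(\kappa x)$. For $0\le x\le x'$, monotonicity gives
$$(1+\kappa)g(x)\le\Gamma(x)\le(1+\kappa)g(\kappa x),\tag{8}$$
$$a[\mathsf e(x)-\mathsf e(x')]+\kappa b[\mathsf f(\kappa x')-\mathsf f(\kappa x)]\le\Gamma(x)-\Gamma(x').\tag{9}$$
Both brackets in (9) are nonnegative.

An active feature has $D_{i,l}=g(S_{i,l})+\kappa g(S_{i,3-l})+o(1)$. Since $\kappa<1$, both scores of a full class satisfy $g(S_{i,o})=o(1)$. This proves the second assertion. A partial class with $\theta=\Phi_{i,1}$ has scores $\theta+o(1)$ and $\kappa\theta+o(1)$, and satisfies $\Gamma(\theta)=o(1)$.

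Let $x_+$ be the largest score of a settled class, and let $\kappa x_-$ be the smallest. Whether these scores belong to full or partial classes, (8) gives
$$g(x_+)\le o(1),\qquad\Gamma(x_+)\ge-o(1),\qquad\Gamma(x_-)\le o(1).$$
Every partial class has $x_--o(1)\le\theta\le x_+$. Hence (9) implies
$$\mathsf e(\theta)\le\mathsf e(x_+)+o(1),\qquad\mathsf f(\kappa\theta)\le\mathsf f(\kappa x_-)+o(1).$$

It remains to bound these two extreme values. By regularity, $S\in[\kappa x_-,x_+]$ with probability at least $1-k^{-0.1}$. The inequality $k+e^{ax}\ge k^{1-b/a}e^{bx}$ then gives $\mathsf f(\kappa x_-)=o(1)$.

If $x_+\le2\log k/(a+b)$, then $\mathsf f(x_+)\le e^{bx_+}/k=o(1)$, and $g(x_+)\le o(1)$ forces $\mathsf e(x_+)=o(1)$. Otherwise,
$$\mathsf e(x_+)\le k^{-0.1}+(k+e^{bx_+})e^{-ax_+}=o(1).\qquad∎$$

### C.2 Proof of Theorem 2

**Step 1: errors push the second feature up.** For a partial class at a regular iteration, $D_{i,1}=o(1)$ and Lemma C.1 give $bf_{i,1}=\kappa ae_{i,2}+o(1)$. By (3),
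$$D_{i,2}\ge c'e_{i,2}-o(1),\qquad c'=a(\min\{h,1\}-\kappa^2)>0.$$

Let $\chi(x)=x$ for $x\le0$. Let $\chi'$ decrease linearly from 1 to 0 on $[0,\tau]$ and vanish afterward. The potential $V=\sum_{i,l}\chi(\psi_{i,l})$ starts at or above $-2k^2$ and never exceeds $k$. By Taylor's formula and Lemma A.1,
$$\Delta V/\bar\eta=\sum_{i,l}\chi'(\psi_{i,l})D_{i,l}\pm o(1).$$
This is always at least $-O(k)$. At regular iterations it is at least $c'\sum_{i\text{ partial}}e_{i,2}-o(k)$. Summing over $t<T$ shows that $\sum_{i\text{ partial}}e_{i,2}$ has time average $o(k)$.

**Step 2: the mean error is small.** On each image, the donor's probability is at most $1-\mathsf p_y$. Thus $\sum f_{i,o}\le\sum e_{i,o}$. At regular iterations, Lemma C.1 gives
$$(a-b)\sum_{i,o}e_{i,o}\le\sum_{i,o}(ae_{i,o}-bf_{i,o})\le a\sum_{i\text{ partial}}e_{i,2}+o(k).$$
Hence $\mathbb E[1-\mathsf p_y]$ has time average $o(1)$.

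**Step 3: the loss is small.** Writing $\operatorname{Ent}$ for Shannon entropy,
$$-\log\mathsf p_y=\operatorname{Ent}(\mathsf p)+\sum_j(\mathsf p_j-\mathbb 1_{j=y})F_j,\qquad\operatorname{Ent}(\mathsf p)\le1+(1-\mathsf p_y)\log k.$$
We have $|z\sigma'(z)-\sigma(z)|\le\varrho$, and the expected number of nonzero patches is $O(1)$. Therefore
$$L\le2+\mathbb E[1-\mathsf p_y]\log k+\langle\nabla L,W\rangle.$$
Let $\Pi$ project each kernel onto the span of the features, which contains its gradient. Expanding $\|\Pi W^{(t+1)}\|^2$ and applying Lemma A.2 gives
$$\sum_{t<T}\eta\langle\nabla L^{(t)},W^{(t)}\rangle\le\tfrac12\|\Pi W^{(0)}\|^2+\tfrac12\eta^2\sum_t\|\nabla L^{(t)}\|^2\le k^2.$$
Since $\eta T\ge2k^{2.5}$, the time average of $L$ is $o(\log k)$. By monotonicity, $L^{(t)}=o(\log k)$ for every $t\ge T$.

**Step 4: both features are learned.** Apply (5) with $\phi=\epsilon\log k$ for a sufficiently small constant $\epsilon>0$. If a constant fraction $\delta$ of classes had $\min_l\Phi_{i,l}\le\phi$, the loss would be $\Omega(\delta^2\log k)$. This proves (a), and Lemma A.3(a) then gives (b). ∎

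## Appendix D. Proof with Noisy Features

Throughout this appendix $\bar t\le k^{1.9}$, so outputs are given by Lemma A.3(a).

### D.1 Proof of Theorem 4(a)

Put $\epsilon=0.4-\kappa$, and call a feature *low* if $\Phi_{i,l}\le\epsilon\log k$. All coefficients equal $\beta$, so $U_{i,l}(w)=\sigma'(\beta w)D_{i,l}$ for every neuron.

Suppose $\Phi_{i,l}\le\epsilon\log k+1$. When $v_{i,l}$ is a noisy feature, its partner is absent with probability $1-s/k$, and then $\mathsf p_i=O(k^{0.4\epsilon-1})$. Equation (3) therefore gives
$$D_{i,l}\ge\pi e_{i,l}-\tilde O(k^{-0.84}).$$

With $\chi$ as in Appendix C, define
$$V'=\sum_{i,l}\big[\chi(\psi_{i,l})+\chi(\Phi_{i,l}-\epsilon\log k)\big].$$
Then $\Delta V'/\bar\eta=\sum_{i,l}\omega_{i,l}D_{i,l}\pm o(1)$, where
$$\omega_{i,l}=\chi'(\psi_{i,l})+\chi'(\Phi_{i,l}-\epsilon\log k)\sum_r\sigma'(\beta\langle w_{i,r},v_{i,l}\rangle)\in[0,m+1].$$
This weight is at least 1 for a low feature. It vanishes if $\Phi_{i,l}>\epsilon\log k+1$, since then $u_{i,l}>1/m>2\tau$. Thus
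$$\Delta V'/\bar\eta\ge\pi\sum_{(i,l)\text{ low}}e_{i,l}-\tilde O(k^{0.16}).\tag{10}$$

Suppose $n$ classes have a low feature, and order them by decreasing $\theta_i=\max_l\Phi_{i,l}$. Consider a class $i$ with $n'$ predecessors, and an augmented image in which its low feature $l$ is intact. Its output satisfies
$$F_i\le\epsilon\log k+\kappa\theta_i+o(1)\le0.4\max\{\theta_i,\log k\}+o(1).$$
With probability at least $1-(1-1/k)^{n'}\ge n'/(2k)$, the stronger feature of a predecessor occurs, giving that class an output of at least $0.4\theta_i-o(1)$. If $\theta_i\ge\log k$, this forces $\mathsf p_i\le2/3$. If $\theta_i<\log k$, then $\mathsf p_i=O(k^{-0.6})$ regardless.

Hence $e_{i,l}\ge n'/(6k)$, and the sum in (10) is at least $n(n-1)/(12k)$. The potential can rise by only $O(k^2)$. So the average of $n(n-1)$ over $\bar t\le k^{1.9}$ is $\tilde O(k^{1.16})$. Markov's inequality gives $n\le k^{0.6}$ at all but an $o(1)$ fraction of iterations. Lemma A.3(a) gives the accuracy. ∎

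### D.2 Proof of Theorem 4(b)

We prove by induction that every separated class satisfies
$$\psi_{i,2}\le-k^{0.8},\qquad b\Phi_{i,1}\le\log k+2\sqrt{\log k}.\tag{11}$$
For class $i$, this holds up to $t_i$ by Lemma A.3.

Assume (11) at the current iteration, and put $z=\max\{0.4,\kappa a\}<b$. A separated class whose first feature has scale at most $z$ satisfies $e^{F_i}\le k^{1-\Omega(1)}$. Hence $e_{i,2}=1-o(1)$ and $R_{i,l}(w)=o(1)$.

Condition on the role of class $i$ in an image. With probability $1-o(1)$, the other classes present are all separated and number at most $s\log k$. This follows from Markov's inequality and Lemma A.2(b). On this event, the classes whose first feature has scale at most $z$ contribute $(1+o(1))k$ to the softmax denominator.

**The first feature stays bounded.** Suppose $b\Phi_{i,1}\ge\log k+\sqrt{\log k}$. Since $b<a\le1$, both $e_{i,1}$ and $e_i^\circ$ are $o(1)$. Half of all hosts have their first feature partially removed, so $f_{i,1}\ge1/2-o(1)$. By (3) and $H\le1$, every positive weight on this feature satisfies
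$$U_{i,1}(w)/\sigma'(\beta w)\le\pi(\kappa a-b/2)+o(1)<0.$$
One step changes $\Phi_{i,1}$ by $o(1)$, so the second bound in (11) persists.

**Clean images stop contributing.** Put $\theta_0=2\log k/(1+b)$. If $\Phi_{i,1}\le\theta_0$, then both $f_{i,o}$ are $o(1)$, and every positive weight satisfies
$$U_{i,1}(w)/\sigma'(\beta w)\ge\pi h\kappa a-o(1)>0.$$
The first feature is active after $t_i$, by Lemma A.3(b) and (11). Thus $\Phi_{i,1}$ reaches $\theta_0$ within a further normalized time $O(\log k)$, and afterward stays above $\theta_0-1$. From then on $e_i^\circ=o(1)$, since $2/(1+b)>1$.

**The second feature decays.** During this transition, $D_{i,2}\le\kappa D_{i,1}+O(1)$. Afterward, (3) and (4) give
$$D_{i,2}\le\kappa D_{i,1}-\pi a(\kappa^2-h)+o(1).$$
Summing and using $u_{i,1}\le\Phi_{i,1}=O(\log k)$, we obtain
$$\psi_{i,2}\le-\tfrac12k^{0.9}+O(\log k)-\Omega(\bar t-\bar t_i).$$
This closes the induction. Equation (2) gives $\Phi_{i,2}=o(1)$, and Lemma A.4 gives the accuracy bound for $\bar t\ge k^{1.5}$. ∎

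## Appendix E. Proof of Corollary 3

Define $a,b,\kappa$ from the triple as in Section 3.2. Choose a positive integer $n_0$ with $\kappa n_0$ an integer. Let $C_p$ be a large multiple of $n_0$, and set $\alpha=a/C_p$. Then:

- $\beta=b/C_p$ gives $h>1>\kappa^2$;
- $\beta=b/n_0$ gives $h=(an_0/(bC_p))^{q-1}<\kappa^2$.

For a multi-view host of class $i$, the augmentation picks a uniform multi-view training image of another class $j$. It returns $X(i,o;j,o')$ with $o,o'$ uniform. For a single-view host, it returns a plain image containing only the host's main feature, at scale $a$. These scales lie in the ranges required by Assumption A.5, and they do not depend on $\beta$.

By Chernoff bounds, with probability $1-e^{-\Omega(\log^2k)}$, at most a $2k^{-4}$ fraction of the sample is single-view, and each class has $(1\pm O(k^{-3.5}\log k))N/k$ multi-view images. The augmented training distribution is then within total variation distance $k^{-3}$ of $\mathcal Q$. Assumption 2 holds for both choices of $\beta$, so Theorems 1 and 2 apply. ∎
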